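# Adaptive SVRG under Error Bound Conditions without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds allow stochastic variance reduced gradient (SVRG) methods to converge quickly without strong convexity. Xu, Lin and Yang showed that the growth parameter of the error bound need not be known. Their theorem requires smooth components with a known smoothness constant, is not accelerated, and loses a logarithmic factor. We remove all of these restrictions. We give one SVRG method for convex finite sums, smooth or not, that is told neither the parameters of the error bound nor anything about the regularity of the components. Its complexity is an explicit integral involving the error bound and a *variance modulus* of the sum. We also prove a lower bound for randomized algorithms that holds for every variance modulus. For Hölder smooth components of every order and every error bound exponent $\theta\le1/2$, the method is optimal up to an additive logarithmic number of passes over the data, even among algorithms that know all the parameters.

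## 1 Introduction

Regularized empirical risk minimization leads to the problem

$$\min_{x\in\Omega}F(x)\triangleq f(x)+\Psi(x),\qquad f(x)\triangleq\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

Each $f_i:\mathbb R^d\to\mathbb R$ is convex. The function $\Psi$ is proper, lower semicontinuous and convex with domain $\Omega$, and its values and proximal mapping are available. The optimal set $\Omega_*$ is nonempty, and $F_*$ is the optimal value. One *call* returns $f_i(x)$ and a subgradient $f_i'(x)$, chosen by a fixed rule. Norms are Euclidean. We write $f'=\frac1n\sum_if_i'$, denote the initial point by $x_0\in\Omega$, and put $\epsilon_0=F(x_0)-F_*$.

**Definition 1** (Hölderian error bound (HEB)). *Problem (1) satisfies the HEB with $c>0$ and $\theta\in[0,1]$ if*

$$\operatorname{dist}(x,\Omega_*)\le c\,(F(x)-F_*)^\theta\quad\text{whenever }F_*<F(x)\le F(x_0).\tag{2}$$

*The case $\theta=1/2$ is the quadratic error bound (QEB).*

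The parameter $c$ is rarely known. The main theorem of Xu, Lin and Yang [1, Theorem 4] shows that a variant of SVRG [2, 3] can search for it. Suppose that the QEB holds, each $f_i$ is $L$-smooth, and $L$ is given. Starting from a guess $c_0$, their method has expected complexity

$$O\Big((n+Lc^2)\,\log\big(Lc^2\log\tfrac1\epsilon\big)\,\big(\log\tfrac1\epsilon+\log\tfrac c{c_0}\big)\Big),\tag{3}$$

where the dependence on the initial point is suppressed. A second algorithm in [1] treats a known $\theta<1/2$.

Smoothness is essential to that search, because it tests the current guess of $c$ through the norm of the proximal gradient. Yet many problems with error bounds use the hinge loss, the absolute loss, or the $\ell_p$ loss with $p<2$. We replace smoothness by the following notion.

**Definition 2** (Variance modulus). *A function $V:[0,\infty)\to[0,\infty)$ is admissible if it is nondecreasing and $V(t)/t$ is nonincreasing for $t>0$. It is a variance modulus of (1) if, in addition, for all $x,y\in\Omega$, $g_i\in\partial f_i(x)$ and $h_i\in\partial f_i(y)$,*

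$$\frac1n\sum_i\|g_i-h_i\|^2\le V\Big(f(x)-f(y)-\frac1n\sum_i\langle h_i,x-y\rangle\Big).\tag{4}$$

Smooth components have $V(t)=2Lt$, and Hölder smooth components have a fractional power of $t$. Every problem with bounded $\Omega$ has a constant variance modulus.

Our main result, Theorem 2, bounds the cost of a single algorithm for every valid choice of $V$, $c$ and $\theta\le1/2$, none of which it knows. For gradients that are Hölder continuous with exponent $\nu\in[0,1]$ and constant $H$, the bound is $O(n)$ times a logarithm plus

$$O\bigg(\Big(\frac{n^{\nu}Hc^{1+\nu}}{\epsilon^{1-\theta(1+\nu)}}\Big)^{\frac2{1+3\nu}}\bigg)\quad\text{if }(\nu,\theta)\ne(1,\tfrac12),\tag{5}$$

with a constant depending only on $\nu$ and $\theta$. In the remaining case, which is the setting of (3), the term (5) is replaced by $O(\sqrt{nLc^2}\log(\epsilon_0/\epsilon))$. Theorem 1 shows that (5) cannot be improved once it exceeds a constant multiple of $n$.

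Two difficulties arise. The first is that a nonsmooth function need not have a small subgradient near a minimizer. We therefore make each SVRG epoch return an affine minorant of $F$ that is valid on every sample path. The second is that the step size, the error tolerance and the restart time all depend on unknown quantities, and a separate search for each would multiply logarithms. We tune the first two jointly by doubling and halving. We restart when the averaged minorant is sufficiently flat, following a schedule that does not involve $c$.

The method uses function values, which [1] avoids. Evaluating $F$ takes $n$ calls, as does a full gradient.

## 2 Related work

For smooth components, Katyusha [4] has complexity $O((n+\sqrt{nLc^2})\log(1/\epsilon))$ under strong convexity, and Varag [5] extends this to the QEB. Both use $L$ and the growth parameter. The rate is optimal when $Lc^2$ is large compared with $n$ and $\epsilon$ is small [6]. Rest-Katyusha [7] has a heuristic adaptive variant, and Lei and Jordan [8] adapt to strong convexity without acceleration.

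The closest work beyond smooth sums is by Rodomanov, Jiang and Stich [9]. Their accelerated SVRG method adapts to Hölder smoothness, given the diameter of the domain. Definition 2 is a version of their assumption of approximately smooth variance, and the case $\theta=0$ of (5) is their rate. They do not use an error bound. With $c$ and $\theta$ known, one would expect restarts of their method to give the other exponents in (5). Our contribution is to attain these rates without that knowledge and without a multiplicative logarithm, and to prove them optimal. Stochastic subgradient methods under error bounds [10] give the case $\nu=0$ up to logarithms, but their guarantee does not improve with $\nu$.

For deterministic methods, the optimal rates under Hölder smoothness and growth go back to Nemirovski and Nesterov [11]. General restart schemes adapt to growth with logarithmic overhead [12, 13], which Wu and Grimmer [14] remove in sublinear regimes. Jiang, Tang and Zhang [15] and Kuruzov et al. [16] adapt optimally to both smoothness and growth. Applied to (1), these methods spend $n$ calls per gradient. Their worst-case bound then exceeds (5) by the factor $n^{(1+\nu)/(1+3\nu)}$, which lies between $\sqrt n$ and $n$.

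Our construction borrows several ideas. Serious steps, null steps and aggregated subgradients are due to Wolfe [17] and Lemaréchal [18], and balancing descent against aggregation follows the conjugate gradient analysis in [19]. Backtracking with an error tolerance is from Nesterov [20]. Reducing a stationarity measure geometrically under the HEB appears in [21]. RECAPP [22] solves a proximal subproblem by one SVRG epoch and pays for the variance with a Bregman divergence at the reference point. Lower models assembled from individual components appear in MISO [23]. Our lower bound combines the orthogonal subproblems of [6] with the local smoothing of [24].

## 3 Finite sums under the HEB condition in the oracle setting

Following [1], we speak of the *oracle setting* when the problem parameters are given, and of the *dark setting* when they are not. We first identify a cost that cannot be avoided even in the oracle setting. For admissible $V$ and $u,P>0$, define

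$$K(u,P)=\min\{K\ge1:\ P\,V(u/K)\le nK\},\qquad \mathcal K(u)=K\big(u,\,c^2u^{2\theta-2}\big).\tag{6}$$

An admissible function is continuous on $(0,\infty)$. Hence the minimum exists, and the constraint is tight when the minimum exceeds $1$. The quantity $\mathcal K(u)$ will be, up to a constant, the number of passes over the data that our method spends to halve a gap of size $u$.

**Lemma 1.** *Let $a\ge1$.*

*(i) $K$ is nondecreasing in each argument, and both $K(au,P)$ and $K(u,aP)$ are at most $aK(u,P)$.*

*(ii) $K(u,P/a)\le1+K(u,P)/\sqrt a$.*

*(iii) If $V(t)/t^\alpha$ is nonincreasing and $\zeta=2-2\theta-\alpha\ge0$, then for $0<\epsilon<\epsilon_0$,*

$$\int_\epsilon^{\epsilon_0}\mathcal K(u)\frac{du}u\le\log\frac{\epsilon_0}\epsilon+\mathcal K(\epsilon)\min\Big\{\frac2\zeta,\ \log\frac{\epsilon_0}\epsilon\Big\}.$$

**Theorem 1.** *Let $V$ be admissible, $\theta\in[0,1/2]$ and $c,\epsilon>0$, with $\mathcal K(\epsilon)\ge1280$. There are a dimension $d$ and a regularizer $\Psi$, whose domain is a ball, with the following property. For every randomized algorithm that makes at most $n\mathcal K(\epsilon)/5120$ calls at points of $\Omega$, there is an instance of (1) with variance modulus $V$, satisfying (2) and $\epsilon_0\le10\epsilon$, on which the output has gap greater than $\epsilon$ with probability at least $1/2$.*

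**Remark:** Both proofs are in the supplement. The algorithm in Theorem 1 may know $V$, $c$, $\theta$ and $\Psi$, and its queries need not lie in the span of earlier subgradients.

## 4 Adaptive SVRG without smoothness in the dark setting

We first describe a single epoch. We then give the method for $\theta\le1/2$, which is the range studied in [1], and finally extend it to larger $\theta$.

### 4.1 An SVRG epoch with a certificate

Algorithm 1 runs SVRG with reference point $w$ on the function $F+\|\cdot-y\|^2/(2\gamma)$. It then linearizes each component at randomly chosen iterates. Every component receives total weight exactly $1/n$, and $q_t-(x_t-y)/\gamma\in\partial\Psi(x_t)$. Therefore $\ell\le F$ on every sample path. The epoch makes $O(n)$ calls, all at points of $\Omega$.

---

**Algorithm 1** $\mathrm{Epoch}(w,y,\gamma)$

1. Set $N=64n$, $s=32\gamma/n$, $\psi=\Psi+\|\cdot-y\|^2/(2\gamma)$ and $\omega_1=y-sf'(w)$.
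2. For $t=1,\dots,N$:
   - Set $x_t=\arg\min_x\{\psi(x)+\|x-\omega_t\|^2/(2s)\}$ and $q_t=(\omega_t-x_t)/s$.
   - Draw $i_t$ uniformly from $\{1,\dots,n\}$.
   - Set $g_t=f_{i_t}'(x_t)-f_{i_t}'(w)+f'(w)$ and $\omega_{t+1}=x_t-sg_t$.
3. For $1\le i\le n$ and $1\le l\le64$, draw $t(i,l)$ independently and uniformly from $\{1,\dots,N\}$. Put $x_{il}=x_{t(i,l)}$.
4. Return $\hat x=\frac1N\sum_tx_t$ and the affine function

$$\ell(x)=\frac1N\sum_{i,l}\big[f_i(x_{il})+\langle f_i'(x_{il}),x-x_{il}\rangle\big]+\frac1N\sum_t\Big[\Psi(x_t)+\Big\langle q_t-\frac{x_t-y}\gamma,\,x-x_t\Big\rangle\Big].$$

---

**Lemma 2.** *Let $V$ be a variance modulus, $w\in\Omega$ and $y\in\mathbb R^d$. Suppose that $\gamma,\delta>0$ satisfy $\gamma V(\delta)/\delta\le2^{-16}n$. With probability at least $5/6$, the output of Algorithm 1 and the slope $v=\nabla\ell$ satisfy*

$$F(\hat x)\le\ell(y)-\frac\gamma2\|v\|^2+\frac12\big(F(w)-\ell(w)\big)+\delta.\tag{7}$$

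The proof is in the supplement.

### 4.2 Adaptive SVRG for $\theta\in[0,1/2]$

Algorithm 2 maintains a desired decrease $\delta$ and a weight $\eta$. An epoch is *serious* if it decreases $F$ by at least $\delta$. It is *null* if its minorant can instead be added to the current aggregate with weight $\eta$. Each kind of success doubles the corresponding parameter, and a rejection halves both. The schedule parameter $M$ can be fixed at $2$ until Section 4.3.

The input $G$ is any upper bound on the norm of one subgradient of $F$ at $x_0$. If $x_0$ is the output of a proximal step, such a subgradient is available after $n$ calls. The target $\epsilon$ is used only to initialize $\delta$.

---

**Algorithm 2** SVRG with serious and null steps

1. **Input:** $x_0$, $G$, $\epsilon$ and $M\ge2$ (default $M=2$).
2. Set $w=x_0$, $\delta=\epsilon/32$ and $\eta=G^{-2}$.
3. For stages $k=0,1,2,\dots$:
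   - Set $x^{(k)}=w$, $\delta^{(k)}=\delta$, $S=0$, $A=0$ and $P_k=G^{-2}e^{k/(12M)}$.
   - While $A<P_k$:
     - Set $D=2\delta^{(k)}+4\big(F(x^{(k)})-F(w)\big)$, $\tau=\delta/D$ and $z=x^{(k)}-DS$.
     - Compute $(\hat x,\ell)=\mathrm{Epoch}\big(w,\,(1-\tau)w+\tau z,\,\eta\delta\big)$ and $v=\nabla\ell$.
     - *Serious:* if $F(\hat x)\le F(w)-\delta$, set $w\leftarrow\hat x$ and $\delta\leftarrow2\delta$.
     - *Null:* otherwise, if $\ell(z)-\frac{D\eta}2\|v\|^2\ge F(w)-2D$, set $S\leftarrow S+\eta v$ and $A\leftarrow A+\eta$, and then $\eta\leftarrow2\eta$.
     - *Rejected:* otherwise, set $\delta\leftarrow\delta/2$ and $\eta\leftarrow\eta/2$.
   - Set $\delta\leftarrow\delta/128$.

---

The value $F(w)$ never increases. Write $\Delta_k=F(x^{(k)})-F_*$.

**Lemma 3.** *(i) Conditionally on the past, an epoch with $\eta V(\delta)\le2^{-16}n$ is rejected with probability at most $1/6$.*

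*(ii) Every completed stage satisfies*

$$\Delta_{k+1}\le\frac{11}{12}\Delta_k+\frac{\delta^{(k)}}2+\frac1{12}\sqrt{\frac6{P_k}}\operatorname{dist}(x^{(k)},\Omega_*),\qquad\delta^{(k+1)}\le\frac{\max\{\delta^{(k)},2\Delta_k\}}{128}.\tag{8}$$

*Proof.* The parameter $\delta$ doubles only after $F(w)$ has fallen by at least $\delta$. Throughout stage $k$ we therefore have

$$\delta\le\max\{\delta^{(k)},\,2(F(x^{(k)})-F(w))\}\le D/2.$$

This proves the second inequality in (8) and shows that $\tau\le1/2$.

For (i), Lemma 2 applies with $\gamma=\eta\delta$ and $y=(1-\tau)w+\tau z$. Since $\ell$ is affine, $\ell(w)\le F(w)$ and $1-\tau\ge1/2$, inequality (7) implies

$$F(\hat x)\le(1-\tau)F(w)+\tau\ell(z)-\frac{\eta\delta}2\|v\|^2+\delta.$$

If the epoch is not serious, the left side exceeds $F(w)-\delta$. Rearranging and dividing by $\tau=\delta/D$ gives the condition for a null epoch.

For (ii), let $E$ be the sum of $\eta\,(F(x^{(k)})-\ell(x^{(k)}))$ over the null epochs of the stage so far. Then $E\ge0$. We claim that

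$$E/D+\tfrac12\|S\|^2\le3A.\tag{9}$$

This holds initially. A serious epoch increases $D$ and so preserves (9), while a rejection changes none of its terms. Since $\ell(z)=\ell(x^{(k)})-D\langle v,S\rangle$, a null epoch increases the left side by

$$\frac\eta D\Big[F(x^{(k)})-\ell(z)+\frac{D\eta}2\|v\|^2\Big]\le\frac\eta D\big[F(x^{(k)})-F(w)+2D\big]\le3\eta.$$

This proves (9).

Let $x_*$ be the optimal point nearest to $x^{(k)}$. Summing $\eta\ell(x_*)\le\eta F_*$ over the null epochs gives

$$A\Delta_k\le E+\|S\|\,\|x^{(k)}-x_*\|.$$

At the end of the stage $A\ge P_k$, so (9) yields $\Delta_k\le3D+\sqrt{6/P_k}\,\|x^{(k)}-x_*\|$. Substituting $D=2\delta^{(k)}+4(\Delta_k-\Delta_{k+1})$ proves (8). $\square$

Inequality (9) survives every increase of $D$. Thus the null steps already taken remain useful when the gap turns out to be larger than it first appeared.

**Theorem 2.** *Suppose that (1) has variance modulus $V$ and satisfies (2) with $\theta\le1-1/M$. Let $0<\epsilon\le\epsilon_0/2$ and $\Lambda=Gc\,\epsilon_0^{\theta-1}$, and put*

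$$B=M(1-\theta)\int_\epsilon^{\epsilon_0}\mathcal K(u)\frac{du}u+M\mathcal K(\epsilon_0)+M\log(2\Lambda).$$

*Let $T$ be the number of calls made by Algorithm 2 until $F(w)-F_*\le\epsilon$. There is an absolute constant $C$ such that $\mathbb ET\le CnB$ and, for every $\rho\in(0,1)$,*

$$\Pr\big(T>Cn(B+\log(1/\rho))\big)\le\rho.$$

*In particular, with $M=2$, for every $\theta\in[0,1/2]$ and with an absolute implied constant,*

$$\mathbb ET=O\Big(n\int_\epsilon^{\epsilon_0}\mathcal K(u)\frac{du}u+n\log\Lambda\Big).\tag{10}$$

*Proof.* We bound the gaps by a deterministic sequence, count the epochs, and then sum over the stages.

*Step 1: the gaps.* Convexity gives $\epsilon_0\le G\operatorname{dist}(x_0,\Omega_*)$, so $\Lambda\ge1$. Define

$$u_k=\min\Big\{\epsilon_0,\ \big(192c^2/P_k\big)^{1/(2-2\theta)}\Big\},\qquad h=\frac1{24M(1-\theta)}\le\frac1{24}.$$

Then $u_0=\epsilon_0$ and $e^{-h}u_k\le u_{k+1}\le u_k$. We show by induction that every stage that is reached satisfies

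$$\Delta_k\le u_k,\qquad\delta^{(k)}\le u_k/32.\tag{11}$$

Both inequalities hold for $k=0$. By (8), $\delta^{(k+1)}\le u_k/64\le u_{k+1}/32$. If $u_{k+1}=\epsilon_0$, the bound on $\Delta_{k+1}$ follows from monotonicity. Otherwise

$$P_k\ge P_{k+1}/2=96c^2u_{k+1}^{2\theta-2}\ge96c^2u_k^{2\theta-2}.$$

In that case (2) and (8) give

$$\Delta_{k+1}\le\Big(\frac{11}{12}+\frac1{64}+\frac1{48}\Big)u_k\le\frac{23}{24}u_k\le u_{k+1}.$$

This proves (11). Let $k_\epsilon$ be the first index with $u_k\le\epsilon$, and let $\mathcal N$ be the total number of epochs in stages $k<k_\epsilon$. We allow $\mathcal N=\infty$ for now. Then $T=O(n\mathcal N)$.

*Step 2: the epochs.* Put $K_k=K(u_k,P_k)$. Let $\delta_k^*$ be the largest element of $\epsilon\,2^{\mathbb Z}$ not exceeding $u_k/K_k$. Let $\eta_k^*$ be the largest element of $G^{-2}2^{\mathbb Z}$ not exceeding $2^{-16}P_k/K_k$. By (6),

$$\delta\le\delta_k^*\ \text{ and }\ \eta\le\eta_k^*\quad\Longrightarrow\quad\eta V(\delta)\le2^{-16}n.\tag{12}$$

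Call an epoch of stage $k$ *useful* if it is serious with $\delta\ge\delta_k^*$, or null with $\eta\ge\eta_k^*$. By (11), at most $u_k/\delta_k^*\le2K_k$ epochs are of the first kind. The stopping rule of the stage allows at most $1+P_k/\eta_k^*\le1+2^{17}K_k$ of the second kind. Call an epoch *unlucky* if it is rejected although $\delta\le\delta_k^*$ and $\eta\le\eta_k^*$.

Let $\pi(j)=\max\{2j,-j\}$, and consider the nonnegative potential

$$\Pi=\pi\big(\log_2(\delta/\delta_k^*)\big)+\pi\big(\log_2(\eta/\eta_k^*)\big).$$

Both arguments are integers. There are three cases.

- A useful or unlucky epoch increases $\Pi$ by $2$.
- Any other serious or null epoch decreases $\Pi$ by $1$.
- In any other rejection, one argument is positive. Its term falls by $2$ and the other term rises by at most $1$.

Hence one plus the change in $\Pi$ is at most $3$ for useful and unlucky epochs, and at most $0$ for all others.

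By Lemma 1(i), $K_{k+1}/K_k\in[1/2,2]$. A change of stage therefore changes $\Pi$ by $O(1)$. Initially, $\Pi=O(1+\log(\epsilon_0/\epsilon)+\log K_0)$. Let $U_t$ count the unlucky epochs among the first $t$. Summing the changes of $\Pi$ shows that every integer $t\le\mathcal N$ satisfies

$$t\le N_0+3U_t,\qquad N_0=O\Big(\log\frac{\epsilon_0}\epsilon+\sum_{k<k_\epsilon}K_k\Big),$$

where $N_0$ is deterministic. By (12) and Lemma 3(i), each epoch is unlucky with conditional probability at most $1/6$. For integers $t\ge4N_0$, the Azuma–Hoeffding inequality gives

$$\Pr(\mathcal N\ge t)\le\Pr(U_t\ge t/4)\le e^{-t/72}.$$

Both general claims follow once we show that $N_0=O(B)$.

*Step 3: the stages.* Let $\bar P=192c^2\epsilon_0^{2\theta-2}$. There are $O(M\log(2\Lambda))$ stages with $P_k\le\bar P$. For these, $u_k=\epsilon_0$, and Lemma 1 gives

$$K_k\le1+192\,\mathcal K(\epsilon_0)\sqrt{P_k/\bar P}.$$

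Their total contribution is $O(M\log(2\Lambda)+M\mathcal K(\epsilon_0))$.

In each later stage $P_k=192c^2u_k^{2\theta-2}$. Lemma 1(i) then gives $K_k\le192e^{2h}\mathcal K(u)$ for all $u\in[u_k,u_{k-1}]$. The first such stage has $u_{k-1}=\epsilon_0$ and contributes $O(\mathcal K(\epsilon_0))$. The others have $u_{k-1}=e^hu_k$, so

$$K_k\le\frac{192e^{2h}}h\int_{u_k}^{u_{k-1}}\mathcal K(u)\frac{du}u.$$

For $k<k_\epsilon$ these intervals lie in $[\epsilon,\epsilon_0]$ and have disjoint interiors. Since $\mathcal K\ge1$ and $M(1-\theta)\ge1$, we also have $\log(\epsilon_0/\epsilon)\le B$. Thus $N_0=O(B)$.

Finally, Lemma 1(i) gives $\mathcal K(\epsilon_0)\le2\mathcal K(u)$ on $[\epsilon_0/2,\epsilon_0]$. For $M=2$ the integral therefore absorbs $M\mathcal K(\epsilon_0)$ and $M\log2$, which proves (10). $\square$

**Remark:** First, take $V(t)=2Lt$ and $\theta=1/2$. Then $n\mathcal K=\max\{n,\sqrt{2nLc^2}\}$, and (10) becomes

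$$O\Big(\big(n+\sqrt{nLc^2}\big)\log\frac{\epsilon_0}\epsilon+n\log\Lambda\Big).\tag{13}$$

Here $\Lambda$ plays the role of $c/c_0$ in (3). The bound is accelerated, contains no product of logarithms, and is attained without knowing $L$.

Second, Lemma 1(iii) shows that (10) matches Theorem 1 for *every* variance modulus when $\theta<1/2$. For $\theta=1/2$ it matches whenever $V(t)/t^\alpha$ is nonincreasing for some $\alpha<1$. These statements hold up to constants depending on the exponents and an additive term $O(n\log(\Lambda\epsilon_0/\epsilon))$. For other moduli under the QEB, a factor of at most $\log(\epsilon_0/\epsilon)$ remains. In the smooth case that factor is necessary [6]. We do not claim that the additive term is optimal, and the numerical constants are large.

Third, Algorithm 2 can be interrupted at any time, but it does not certify the objective gap. When $L$ is known, one can add the stopping test of [1], which asks that the proximal gradient step have squared length at most $\epsilon'$. This test succeeds once $F(w)-F_*\le L\epsilon'/2$ [1, Lemma 4].

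### 4.3 Adaptive SVRG for $\theta\in(1/2,1]$

Without smoothness, exponents above $1/2$ occur naturally. To cover them, we run independent copies of Algorithm 2 with $M=2^j$, $j\ge1$, in the manner of the grid search in [12]. In round $t$ we advance copy $j$ until it has completed $\lfloor t/j^2\rfloor$ epochs, and we keep the best point found.

**Corollary 1.** *Let $V$ be a variance modulus, let (2) hold with $\theta\in(1/2,1]$, and let $\epsilon\le\epsilon_0/2$. Put $\bar M=\max\{2,\min\{1/(1-\theta),\log(\epsilon_0/\epsilon)\}\}$. The expected number of calls needed to find an $\epsilon$-optimal point is*

$$O\bigg(n\log^2\bar M\,\Big[\int_\epsilon^{\epsilon_0}\mathcal K(u)\frac{du}u+\bar M\mathcal K(\epsilon_0)+\bar M\log(2\Lambda)\Big]\bigg).$$

*Proof.* The first $t$ rounds contain at most $2t$ epochs, so copy $j$ is slowed by a factor $O(j^2)$. Choose the copy with $\bar M\le M<2\bar M$.

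If $\theta\le1-1/M$, apply Theorem 2 and note that $M(1-\theta)\le2$.

Otherwise $M\ge\log(\epsilon_0/\epsilon)$. The HEB also holds with $\theta'=1-1/M$ and $c'=c\,\epsilon_0^{\theta-\theta'}$. This substitution leaves $\Lambda$ unchanged. It gives $c'u^{\theta'}\le e\,cu^\theta$ on $[\epsilon,\epsilon_0]$, so it increases $\mathcal K$ there by at most a factor $e^2$. Apply Theorem 2 with $M(1-\theta')=1$. $\square$

We do not prove a matching lower bound in this range of $\theta$.

## 5 Applications

**Hölder smooth losses.** Suppose that $\|g-h\|\le H\|x-y\|^\nu$ for all $i$, all $x,y\in\mathbb R^d$, $g\in\partial f_i(x)$ and $h\in\partial f_i(y)$. For $\nu=0$ the right side is read as $H$. Put $\alpha=2\nu/(1+\nu)$. Lemma 4 in the supplement shows that $V(t)=3H^{2-\alpha}t^\alpha$ is a variance modulus. Solving (6) gives

$$n\mathcal K(u)\le n+3\Big(\frac{n^\nu Hc^{1+\nu}}{u^{1-\theta(1+\nu)}}\Big)^{\frac2{1+3\nu}}.$$

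Theorem 2 and Lemma 1(iii) now yield (5). The hard instances of Theorem 1 can be chosen within this Hölder class, as shown after its proof.

An example is $\ell_p$ regression, $f_i(x)=|a_i^\top x-b_i|^p$ with $1<p\le2$, where $\nu=p-1$. With an elastic net regularizer it satisfies the QEB. If instead $\Psi=0$ and the linear system is consistent, equivalence of norms gives $\theta=1/p$. Then $\mathcal K$ is constant, and Theorem 2 or Corollary 1 gives linear convergence.

**Hinge, absolute and quantile losses.** Let $f_i$ be $\max\{0,r_i\}$ plus an affine function, where $r_i$ is affine and $\|\nabla r_i\|\le R$. Suppose that the kinks are spread out, in the sense that

$$\tfrac1n\big|\{i:|r_i(x)|\le a\}\big|\le\pi_0+\pi_1a\quad\text{for all }x\in\Omega,\ a>0.\tag{14}$$

Take subgradients $s_i\nabla r_i$ and $s_i'\nabla r_i$ of $\max\{0,r_i\}$ at $x$ and $y$, respectively. The Bregman divergence of $f_i$ is $D_i=|s_i-s_i'|\,|r_i(x)|$. Hence

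$$|s_i-s_i'|^2\le\mathbf 1\{|r_i(x)|\le a\}+D_i/a.$$

Averaging and minimizing over $a$ shows that $V(t)=R^2(\pi_0+2\sqrt{\pi_1t})$ is a variance modulus. By (6), $K$ is subadditive in $V$. Under the QEB, Theorem 2 therefore gives

$$\mathbb ET=O\bigg(n\log\frac{\Lambda\epsilon_0}\epsilon+\Big(\frac{n\pi_1R^4c^4}\epsilon\Big)^{1/3}+\frac{\pi_0R^2c^2}\epsilon\bigg).$$

The standard stochastic subgradient bound for $R$-Lipschitz losses is $O(R^2c^2/\epsilon)$. In our bound, the $1/\epsilon$ term is multiplied by $\pi_0$, which accounts for the fraction of losses that can sit at their kinks simultaneously. The algorithm is not given $\pi_0$, $\pi_1$ or $R$, and it uses no smoothing.

# Supplementary Materials

## A Proof of Lemma 1

Call $K>0$ feasible for $(u,P)$ if $PV(u/K)\le nK$. Feasibility is preserved when $K$ increases or when $u$ or $P$ decreases.

If $K$ is feasible for $(u,P)$, then $aK$ is feasible for both $(au,P)$ and $(u,aP)$. This proves (i). Since $V(\sqrt a\,t)\le\sqrt a\,V(t)$, the number $K/\sqrt a$ is feasible for $(u,P/a)$. This proves (ii).

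Under the hypothesis of (iii), $V(at)\le a^\alpha V(t)$. Hence

$$\mathcal K(a\epsilon)\le K\big(\epsilon,\ a^{-\zeta}c^2\epsilon^{2\theta-2}\big)\le1+a^{-\zeta/2}\mathcal K(\epsilon).$$

Integrating against $da/a$ over $[1,\epsilon_0/\epsilon]$ proves (iii). $\square$

## B Proof of Theorem 1

*The instance.* Write $\mathcal K=\mathcal K(\epsilon)$ and $P=c^2\epsilon^{2\theta-2}$, and set

$$J=\Big\lfloor\frac{\mathcal K}{1280}\Big\rfloor,\quad\mu=\frac{20}{\epsilon P},\quad b=\sqrt{\frac{320nJ}P},\quad\sigma=\frac\epsilon{bJ},\quad L=\frac{8b}\sigma,\quad a=\frac b{n\mu J}.$$

Then $b^2/(2n\mu J)=8\epsilon$. Let $\Omega$ be the closed ball of radius $a\sqrt{nJ}$ about $x_0=0$, and let $\Psi(x)=\frac\mu2\|x\|^2$ on $\Omega$. Draw a uniformly random orthonormal family $\{v_{ij}:1\le i\le n,\ 1\le j\le J\}$ in $\mathbb R^d$. Define

$$\phi_i^t(x)=b\max_{1\le j\le\min\{t,J\}}\{\langle v_{ij},x\rangle-j\sigma\},\qquad f_i^t(x)=\min_{x'\in\mathbb R^d}\Big\{\phi_i^t(x')+\frac L2\|x'-x\|^2\Big\},$$

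and put $f_i=f_i^J$. By standard properties of the Moreau envelope, $f_i^t$ is convex, $b$-Lipschitz and $L$-smooth. The minimizing $x'$ lies within $b/L=\sigma/8$ of $x$, and

$$\phi_i^t-\frac\epsilon{16J}\le f_i^t\le\phi_i^t.$$

*The modulus.* Put $t_0=\epsilon/\mathcal K$. Since $\mathcal K>1$, we have $V(t_0)=n\mathcal K/P$. Therefore

$$4b^2\le V(t_0),\qquad2L=4b^2\cdot\frac{4J}\epsilon\le\frac{V(t_0)}{t_0}.\tag{15}$$

If $t$ denotes the argument of $V$ in (4), the left side of (4) is at most

$$\min\{4b^2,2Lt\}\le V(t_0)\min\{1,t/t_0\}\le V(t).$$

*The error bound.* Let $\xi_i=\frac1J\sum_j\langle v_{ij},x\rangle$. Then $\|x\|^2\ge J\sum_i\xi_i^2$ and $f_i(x)\ge b\xi_i-2\epsilon$. It follows that

$$F(x)\ge\frac1n\sum_i\Big[f_i(x)+\frac{n\mu J}2\xi_i^2\Big],\quad\text{and each bracket is at least }-10\epsilon.\tag{16}$$

Evaluating $F$ at $-a\sum_{i,j}v_{ij}$ gives $F_*\le-8\epsilon$. Since $F(0)\le0$, (16) gives $\epsilon_0\le10\epsilon$. At a point with gap $u\le10\epsilon$, strong convexity yields

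$$\operatorname{dist}(x,\Omega_*)^2\le\frac{2u}\mu=c^2u^{2\theta}\,\frac{(u/\epsilon)^{1-2\theta}}{10}\le c^2u^{2\theta}.$$

*The information available to the algorithm.* We may assume that the output lies in $\Omega$, since otherwise its gap is infinite. Consider an auxiliary run in which the $t$-th call to component $i$ is answered using $f_i^t$. For $t\le J$, say that this call reveals $v_{it}$.

Each query, and the output, is determined by the random seed and the vectors already revealed. Conditionally on these, each unrevealed vector is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, its inner product with the query or output exceeds $\sigma/8$ in absolute value with probability at most

$$\frac{64a^2nJ}{\sigma^2(d-nJ)}.$$

There are at most $n\mathcal K/5120\le nJ/2$ queries and $nJ$ vectors. For sufficiently large $d$, with probability at least $1/2$ all these inner products are at most $\sigma/8$ in absolute value. We work on this event.

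Suppose that $x$ is the $t$-th query to component $i$, with $t<J$. On the ball of radius $\sigma/4$ about $x$, every piece of $\phi_i^J$ with $j>t$ lies below piece $t$. Thus $\phi_i^J=\phi_i^t$ on that ball. The proximal point of $\phi_i^t$ lies in its interior, so by convexity it is also the proximal point of $\phi_i^J$. Hence $f_i$ and $f_i^t$ have the same value and gradient at $x$. By induction, the auxiliary and true runs coincide.

At least half of the components receive fewer than $J$ calls. For each of them $v_{iJ}$ is unrevealed, so the output $\hat x$ satisfies

$$f_i(\hat x)\ge-\frac{b\sigma}8-\epsilon-\frac\epsilon{16J}\ge-2\epsilon.$$

By (16), $F(\hat x)\ge-6\epsilon\ge F_*+2\epsilon$. Averaging over the orthonormal family gives a fixed instance on which this happens with probability at least $1/2$. $\square$

*The Hölder class.* Apply the construction with $V(t)=H^{2-\alpha}t^\alpha$ and $\alpha=2\nu/(1+\nu)$. Gradient differences are at most

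$$\min\{2b,L\|x-y\|\}\le(2b)^{1-\nu}L^\nu\|x-y\|^\nu.$$

By (15), $(2b)^{1-\nu}L^\nu\le V(t_0)^{(1+\nu)/2}t_0^{-\nu}=H$. Thus each hard component is Hölder smooth with constant $H$. For this $V$, the number $n\mathcal K(\epsilon)$ equals the expression inside (5) whenever $\mathcal K(\epsilon)>1$.

## C Proof of Lemma 2

*Normalization.* Multiplying $f_i$, $\Psi$ and $\delta$ by $\gamma$, and replacing $\gamma$ by $1$, leaves the iterates and the claim unchanged. Put $\beta=2^{11}$ and $m=2^{-16}n$. After this scaling,

$$s=\beta/N,\qquad m=N/\beta^2.$$

Before scaling, admissibility gives $V(t)\le\frac{V(\delta)}\delta(t+\delta)$. By the hypothesis of the lemma, the scaled problem therefore satisfies (4) with $V(t)$ replaced by $m(t+\delta)$.

Let $p$ minimize $f+\psi$. Choose $h_i\in\partial f_i(p)$ such that their mean $\bar h$ satisfies $-\bar h\in\partial\psi(p)$. Define

$$\mu=\frac1{2mn}\sum_i\|f_i'(w)-h_i\|^2,\qquad r^2=\|y-p\|^2+2\mu+\delta,$$

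$$\Gamma_t=\langle f'(x_t)+q_t,\,x_t-p\rangle,\qquad\bar\Gamma=\frac1N\sum_t\Gamma_t.$$

Since $q_t\in\partial\psi(x_t)$ and $\psi$ is $1$-strongly convex,

$$\Gamma_t\ge\|x_t-p\|^2+f(x_t)-f(p)-\langle\bar h,x_t-p\rangle.$$

Consequently,

$$\|\hat x-p\|^2\le\bar\Gamma,\qquad\frac1n\sum_i\|f_i'(x_t)-h_i\|^2\le m(\Gamma_t+\delta).\tag{17}$$

Let $\mathbb E_t$ denote expectation over $i_t$. The vector $g_t-\bar h$ is $f_{i_t}'(x_t)-h_{i_t}$ minus the centered version of $f_{i_t}'(w)-h_{i_t}$. Hence

$$\mathbb E_t\|g_t-f'(x_t)\|^2\le\mathbb E_t\|g_t-\bar h\|^2\le2m(\Gamma_t+r^2).\tag{18}$$

*The inner iterates.* Put $Z_t=\omega_t-p+s\bar h$. Then

$$Z_t=x_t-p+s(q_t+\bar h),\qquad Z_{t+1}=x_t-p-s(g_t-\bar h).$$

Expand both squares and use (18), $sm=1/\beta$ and $s^2m=1/N$. This gives

$$\mathbb E_t\|Z_{t+1}\|^2\le\|Z_t\|^2-2s\Gamma_t+2s^2m(\Gamma_t+r^2)\le\|Z_t\|^2-s\Gamma_t+\frac{2r^2}N.$$

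Also $\|Z_1\|^2\le2\|y-p\|^2+4s^2m\mu\le2r^2$. Summing over $t$ yields

$$\mathbb E\|Z_{N+1}\|^2+\beta\,\mathbb E\bar\Gamma\le4r^2.\tag{19}$$

Let $\bar g=\frac1N\sum_t(f'(x_t)+q_t)$. Since $Z_t-Z_{t+1}=s(q_t+g_t)$,

$$\bar g=\frac{Z_1-Z_{N+1}}\beta-\frac1N\sum_t\big(g_t-f'(x_t)\big).$$

The first term has root mean square at most $4r/\beta$. The summands in the second are martingale differences, so by (18) and (19) it has root mean square at most $2r/\beta$. Therefore

$$\mathbb E\|\bar g\|^2\le36r^2/\beta^2.$$

*The minorant at $\hat x$.* Let $\mathbb E'$ denote expectation over the indices $t(i,l)$, given the trajectory. Put

$$\xi=\hat x-y+v=\frac1N\sum_{i,l}f_i'(x_{il})+\frac1N\sum_tq_t.$$

Then $\mathbb E'\xi=\bar g$. By independence and (17), $\mathbb E'\|\xi-\bar g\|^2\le m(\bar\Gamma+\delta)/N$. Thus $\mathbb E\|\xi\|^2\le38r^2/\beta^2$.

Next let $\varepsilon=F(\hat x)-\ell(\hat x)\ge0$. We use $F(\hat x)\le\frac1N\sum_tF(x_t)$ and $\sum_t\langle x_t-y,x_t-\hat x\rangle=\sum_t\|x_t-\hat x\|^2\ge0$ to obtain

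$$\mathbb E'\varepsilon\le\frac1N\sum_t\langle f'(x_t)+q_t,\,x_t-\hat x\rangle=\bar\Gamma+\langle\bar g,p-\hat x\rangle\le\frac32\bar\Gamma+\frac12\|\bar g\|^2.$$

The nonnegative variable $X=\varepsilon+\frac12\|\xi\|^2+\bar\Gamma$ therefore satisfies

$$\mathbb EX\le\frac{10r^2}\beta+\frac{37r^2}{\beta^2}\le\frac{11r^2}\beta.$$

By Markov's inequality,

$$\Pr(X>r^2/16)\le11/128.\tag{20}$$

*The minorant at $w$.* Define

$$b_{it}=f_i(w)-f_i(x_t)-\langle f_i'(x_t),w-x_t\rangle\ge0,\qquad b_t=\frac1n\sum_ib_{it}.$$

The scaled form of (4), together with (17), gives

$$m(b_t+\delta)\ge\frac1n\sum_i\|f_i'(w)-f_i'(x_t)\|^2\ge m\mu-m(\Gamma_t+\delta).$$

Thus $b_t\ge\mu-\Gamma_t-2\delta$. Set $\hat b_{it}=b_{it}\min\{1,\mu/b_t\}$, with $\hat b_{it}=0$ if $b_t=0$. These numbers lie in $[0,n\mu]$, and their average over $i$ is $\min\{b_t,\mu\}$. Let

$$Y=\frac1N\sum_{i,l}\hat b_{i,t(i,l)},\qquad\text{so that}\qquad0\le Y\le F(w)-\ell(w).$$

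We have $\mu-\bar\Gamma-2\delta\le\mathbb E'Y\le\mu$. The conditional variance of $Y$ is at most $(n\mu/N)\,\mathbb E'Y\le\mu^2/64$. By Chebyshev's inequality, or trivially if $\mu=0$,

$$\Pr\big(Y<\mu/2-\bar\Gamma-2\delta\big)\le1/16.\tag{21}$$

*Conclusion.* With probability at least $1-19/128>5/6$, neither event in (20) and (21) occurs. By (17), $\frac12\|\hat x-y\|^2\ge\frac14\|y-p\|^2-\frac12\bar\Gamma$. Using $\frac12(F(w)-\ell(w))\ge Y/4$, we then have

$$\frac12\|\hat x-y\|^2+\frac12\big(F(w)-\ell(w)\big)+\delta\ \ge\ \frac14\|y-p\|^2+\frac\mu8+\frac\delta2-\bar\Gamma\ \ge\ \frac{r^2}{16}-\bar\Gamma\ \ge\ \varepsilon+\frac12\|\xi\|^2.$$

Since $\ell(y)-\frac12\|v\|^2=\ell(\hat x)+\frac12\|\hat x-y\|^2-\frac12\|\xi\|^2$, this is (7). $\square$

## D The variance modulus of Hölder smooth components

The following standard inequality is included for completeness.

**Lemma 4.** *Under the Hölder condition of Section 5, $V(t)=3H^{2-\alpha}t^\alpha$ with $\alpha=2\nu/(1+\nu)$ is a variance modulus.*

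*Proof.* For $\nu=0$, the function $V$ is constant and the claim is immediate. Let $\nu>0$, and put $g=\nabla f_i(x)-\nabla f_i(y)$ and $D_i=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle$. The function $f_i-\langle\nabla f_i(y),\cdot\rangle$ is minimized at $y$ and has gradient $g$ at $x$. Moving a distance $a$ from $x$ in the direction $-g$ shows that

$$D_i\ge\max_{a\ge0}\Big\{a\|g\|-\frac{Ha^{1+\nu}}{1+\nu}\Big\}=\frac\alpha2H^{-1/\nu}\|g\|^{2/\alpha}.$$

Hence $\|g\|^2\le(2/\alpha)^\alpha H^{2-\alpha}D_i^\alpha\le3H^{2-\alpha}D_i^\alpha$. Averaging over $i$ and using the concavity of $t^\alpha$ proves (4). $\square$
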